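# Gradient spikes of first-order methods: the price of acceleration and of adaptivity to the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the gradient norms at all the points that a first-order method queries while halving the gradient of a smooth strongly convex function with condition number $\kappa$. Norms are relative to the initial one, and the worst case is taken over all dimensions. For known constants and any budget of $N\ge25\sqrt\kappa$ queries, the minimax value of every symmetric norm of this sequence is determined up to an absolute factor. The lower bound covers randomized methods. The upper bound is attained by Nesterov's method with constant momentum and a short final phase.

Without a budget, the least possible sum of the gradient norms, or of their squares, is $\Theta(\kappa^{2/3})$. Gradient descent gives order $\kappa$ for both sums, and every method using $O(\sqrt\kappa)$ queries gives $\Omega(\kappa^{3/4})$ and $\Omega(\kappa)$. The optimum is reached without knowing the strong convexity constant. An unknown Lipschitz constant, in contrast, has a polynomial price. Among deterministic methods that use $O(\sqrt\kappa)$ queries for every $\kappa$, the minimax size of the $j$-th largest gradient has order $\kappa,\kappa^{2/3},\kappa^{4/7},\dots$ for fixed $j=1,2,3,\dots$ A known Lipschitz constant keeps all gradients within $O(\sqrt\kappa)$.

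**Keywords:** fast gradient method, gradient norm, transient growth, adaptivity, lower bounds.

## 1. Introduction

The subject of this paper is the behaviour of first-order methods on the way to a solution.

A method that does not know the strong convexity constant $\mu$ or the Lipschitz constant $L$ needs a residual that it can observe. The gradient norm is the natural choice. Pletnev [1] builds two methods on halving it repeatedly: ACGM adapts to $\mu$, and ALGM adapts to both constants.

His experiments show a difference that query counts do not capture. The residual of ACGM can decrease monotonically, while that of ALGM has tall spikes, which he attributes to changes in the estimate of $L$. This raises the question of which spikes can be removed by better design, which are forced by acceleration, and which are forced by adaptivity.

The question matters whenever trial points are put into effect. In dual decomposition, for example, the gradient at a trial price is the constraint violation that this price causes.

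Quadratic functions cannot settle it. On them the Chebyshev iteration halves the gradient in $O(\sqrt\kappa)$ steps, where $\kappa=L/\mu$, and never exceeds the initial gradient norm.

For general strongly convex functions in high dimension, we show that a method with $N$ queries must allow spikes of total Euclidean size of order $\kappa/N$, and that this size suffices (Theorems 1–3). We also find the optimal tradeoff between the number of queries and the number of spikes (Theorem 5), and the optimal sum of any positive power of the residuals (Theorems 4 and 6). For these sums, adaptivity to $\mu$ costs only a constant factor. Adaptivity to $L$ forces a few much taller spikes, whose orders we determine for deterministic methods (Theorem 7).

## 2. Definitions and assumptions

The problem is to minimize $f$ over $\mathbb R^d$, where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. The norm $\|\cdot\|$ is Euclidean, and $f^*=f(x^*)$ is the minimum. We use the standard inequalities [2]

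$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2,\tag{1}$$

$$\frac\mu2\|x-x^*\|^2\le f(x)-f^*\le\frac1{2\mu}\|\nabla f(x)\|^2.\tag{2}$$

A *method* queries points $y_0,y_1,\dots$, starting from a given $y_0\ne x^*$, and receives $f$ and $\nabla f$ at each of them. It may be randomized and may query anywhere. Line search trials count as queries. Unless stated otherwise, it knows $\mu$ and $L$.

The *residual* of query $k$ is

$$r_k=\|\nabla f(y_k)\|/\|\nabla f(y_0)\|.$$

The *halving time* $\tau$ is the first $k$ with $r_k\le1/2$. The *residual curve* is $r=(r_0,\dots,r_\tau)$, and $r_1^*\ge r_2^*\ge\dots$ are its entries in decreasing order, continued by zeros.

An *$N$-query method* has $\tau<N$ with probability at least $1/2$ for every $d$ and every $f\in\mathcal F_{\mu,L}$.

A norm $\Psi$ on finitely supported sequences is *symmetric* if it is invariant under permutations and sign changes. We write $\mathbf 1_n$ for the vector of $n$ ones and put

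$$D_n=\max\{\Psi(u):u\in\mathbb R^n,\ \|u\|=1\}.$$

The sign $\asymp$ means equality up to absolute factors. In Sections 5 and 6 we assume $\kappa\ge2$.

## 3. Literature review

Kim and Fessler [3] constructed OGM-G, the method restarted in [1]. Potential function proofs for OGM-G and its relatives were given by Diakonikolas and Wang [4] and by Lee, Park and Ryu [5]. The final phase of our Algorithm 1 is a method of this type. Our potential is related to theirs, and it has the form of the stationarity measure of aggregate bundle methods [6]. Here it is also applied to constant and increasing momentum, where its decrement controls the spikes.

Optimal query counts without knowledge of the constants are obtained by Lan, Ouyang and Zhang [7] and by Jiang, Tang and Zhang [8]. Those guarantees concern the output and not the gradients met on the way.

Mohammadi, Samuelson and Jovanović [9] prove transient growth of order $\sqrt\kappa$ in the distance to the solution for particular accelerated methods. They propose seeking algorithms that balance acceleration against the quality of the transient. We solve that problem for the gradient norm, over all first-order methods.

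Shi, Du, Jordan and Su [10] bound a weighted sum of the squared gradients of Nesterov's method in terms of the initial distance. Momentum schedules like those of Section 6 were studied by Attouch and Cabot [11].

Vernimmen and Glineur [12] use one-dimensional Huber functions to limit the last-iterate gradient rate of horizon-free methods. The underlying observation, that a long step may run into a wall, is also the starting point of our lower bounds. We combine it with smoothed maxima of affine functions [13] and randomly hidden directions [14].

The exponent $2/3$ also occurs for ball optimization oracles [15]. The recursion behind Theorem 7 is familiar from batched bandits [16].

## 4. The base algorithm

### 4.1. FGM-L

Given numbers $h_0=1$ and $h_k\ge1$, put $x_0=y_0$, $g_k=\nabla f(y_k)$ and

$$x_{k+1}=y_k-\frac{g_k}L,\qquad y_{k+1}=x_{k+1}+\frac{h_{k+1}-1}{h_k}(x_{k+1}-x_k).\tag{3}$$

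We always require $h_k\ge h_{k-1}-\frac12$. This implies $h_k^2\ge h_{k-1}^2-h_{k-1}$, where equality would be the coefficient recursion of OGM-G.

**Algorithm 1. Fast Gradient Method with Landing, FGM-L$(L,h,T)$.**

*Input:* $y_0$, $L$, a number $h\ge1$ and an integer $T\ge1$.

1. Run (3) with $h_k=1+(1-1/h)h_{k-1}$ for $1\le k\le\lceil h\rceil+T$.
2. Continue with $h_k=\max\{1,h_{k-1}-\frac12\}$ until $h_k=1$.

*Output:* the last query.

Step 1 is Nesterov's method with constant momentum $1-1/h$.

### 4.2. Estimates

**A monotone potential.** Put $p_k=L(x_k-x_{k+1})/h_k$. Then $p_0=g_0$, and (3) gives

$$h_kp_k=(h_k-1)p_{k-1}+g_k.\tag{4}$$

Define

$$F_k=f(y_k)-\frac{\|g_k\|^2}{2L},\qquad \ell_k(u)=F_k+\langle g_k,u-x_{k+1}\rangle .$$

Expanding (1) gives $F_i\ge\ell_k(x_{i+1})$ for all $i,k$, and also $f^*\ge\ell_k(x^*)$.

Let $\bar\ell_0=\ell_0$ and $\bar\ell_k=(1-1/h_k)\bar\ell_{k-1}+\ell_k/h_k$. By (4), this convex combination of the $\ell_i$ has gradient $p_k$. Put $b_0=0$ and

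$$b_k=2L\big(F_k-\bar\ell_{k-1}(x_{k+1})\big),\qquad \Phi_k=\|p_k\|^2+\frac{b_k}{h_k^2},\qquad \xi_k=\|g_k-p_{k-1}\|.$$

The inequalities $F_i\ge\ell_k(x_{i+1})$ imply

$$b_k\ge0,\qquad L(F_{k-1}-F_k)\ge h_k\langle g_k,p_k\rangle.\tag{5}$$

Since $\ell_k(x_{k+1})=F_k$, we have $2L(F_k-\bar\ell_k(x_{k+1}))=(1-1/h_k)b_k$. Using this for $k-1$, then (5), and then $g_k-p_{k-1}=h_k(p_k-p_{k-1})$, we obtain

$$\begin{aligned}
b_k-\Big(1-\frac1{h_{k-1}}\Big)b_{k-1}&=-2L(F_{k-1}-F_k)+2h_k\langle p_{k-1},p_k\rangle\\
&\le-2h_k^2\langle p_k-p_{k-1},p_k\rangle\\
&=h_k^2\big(\|p_{k-1}\|^2-\|p_k\|^2\big)-\xi_k^2 .
\end{aligned}$$

Division by $h_k^2$ yields

$$\Phi_k+\frac{\xi_k^2}{h_k^2}\le\|p_{k-1}\|^2+\frac{h_{k-1}^2-h_{k-1}}{h_k^2}\cdot\frac{b_{k-1}}{h_{k-1}^2}\le\Phi_{k-1}.\tag{6}$$

Here $\Phi_0=\|g_0\|^2$. Consequently, for every $n\ge0$,

$$\|g_k\|\le\sqrt{\Phi_n}+\xi_k\quad(k>n),\qquad\sum_{k>n}\frac{\xi_k^2}{h_k^2}\le\Phi_n.\tag{7}$$

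Strong convexity has not been used so far.

**Decay of the potential.** Put $E_k=h_k^2\|p_k\|^2+2L(F_k-f^*)$. Square the identity $(h_k-1)p_{k-1}=h_kp_k-g_k$ and apply (5). Since $f(y_k)\ge f^*$, this gives

$$0\le E_k+\|g_k\|^2\le E_{k-1}-\big(h_{k-1}^2-(h_k-1)^2\big)\|p_{k-1}\|^2.\tag{8}$$

Suppose that $H\le h_n\le\dots\le h_{n+T}\le2H$, with increments at most $1/2$. For $n\le k<n+T$ we then have $h_k^2-(h_{k+1}-1)^2\ge h_k-\frac14\ge H/2$. Summing (8) gives $\sum\|p_k\|^2\le2E_n/H$ over this range.

On the same range (6) gives $\Phi_{k+1}\le\Phi_k-b_k/h_k^3$, so $\sum b_k/h_k^2\le2H\Phi_n$. As $\Phi$ is nonincreasing,

$$T\,\Phi_{n+T}\le\frac{2E_n}H+2H\Phi_n.\tag{9}$$

**Application to Algorithm 1.** In step 1 we have $h_k=h(1-(1-1/h)^{k+1})$. Thus (9) applies with $n=\lceil h\rceil$ and $H=h/2$. Since $h_k-1\le h_{k-1}$, inequalities (8) and (2) give

$$E_n\le E_0=2L(f(y_0)-f^*)\le\kappa\|g_0\|^2.$$

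Hence step 1 ends with $\Phi\le\|g_0\|^2/4$ whenever

$$T\ge4h+16\kappa/h.\tag{10}$$

At the last query $h_k=1$, so $g_k=p_k$ and $r_k\le1/2$. With the least $T$ satisfying (10), the number of queries is at most $7h+16\kappa/h+2$. Together with (7), this proves the following.

**Theorem 1.** *Let $1\le h\le\sqrt\kappa$. Algorithm 1, with the least $T$ satisfying (10), halves the gradient within $25\kappa/h$ queries, and*

$$\sum_k(r_k-1)_+^2\le h^2.$$

*In particular, for every $N\ge25\sqrt\kappa$ it can be tuned to halve the gradient within $N$ queries with $\|(r-1)_+\|\le25\kappa/N$.*

For the last claim take $h=\max\{1,25\kappa/N\}$. If $h=1$, then $g_k=p_k$, so all $r_k\le1$.

## 5. Lower bounds

### 5.1. Test functions

Scaling $f$ does not change residuals, so only $\kappa$ matters. Take $y_0=0$ and $\lambda=1/(\kappa-1)$.

Fix a unit vector $e_0$, and let $e_1,\dots,e_M$ be a uniformly random orthonormal system orthogonal to it. Write $s(x)=\langle e_0,x\rangle$ and $w_i(x)=\langle e_i,x\rangle$. Choose $A\ge1$, $R\ge2$, numbers $a_i>0$ with $\sum a_i^2=1$, and positions $t_i\in[0,\frac1{10}]$ independent of the vectors. Define

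$$V(x)=\max\Big\{0,\ \max_i\Big(s(x)-t_i-\frac{w_i(x)}{a_i}\Big)\Big\},$$

$$\varphi(x)=\tfrac12\|x\|^2+\max\{AV(x)-s(x),\ \|x\|^2-R^2\},$$

$$f(y)=\min_x\Big\{\varphi(x)+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

We call the $i$-th affine function in $V$ *wall $i$*. Since $\varphi$ is $1$-strongly convex, its Moreau envelope $f$ has $\mu=1/(1+\lambda)$ and $L=1/\lambda$, with ratio $\kappa$.

For a query $y$, write $g=\nabla f(y)$ and let $x=y-\lambda g$ be the minimizer above, so that $g\in\partial\varphi(x)$. Put $\theta=s(x)-V(x)$.

We record four elementary properties.

* The point with $s=\frac12$, $w_i=a_i/2$ shows that $\min\varphi\le-\frac14<\varphi(0)$.
* Since $-e_0\in\partial\varphi(0)$, monotonicity gives $\|\nabla f(0)\|\le1$. Thus $r_k\ge\|\nabla f(y_k)\|$.
* Strong monotonicity gives $\|x\|\le\|g\|+1$. If $\|g\|\le R-2$, the second entry of the maximum in $\varphi$ is therefore inactive at $x$.
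* There is $\rho\ge2$, depending only on $\kappa,A,R$ and the $a_i$, such that for $\|y\|>\rho$ only the second entry is active at $x$. Indeed, the first entry grows linearly, and the minimizer computed with the second alone is $y/(1+3\lambda)$.

**First touches.** Let $V^i,\varphi^i,f^i$ be obtained by deleting wall $i$. Say that $y$ *touches* wall $i$ if $f^i(y)<f(y)$. Otherwise $y$ minimizes $f-f^i\ge0$, so both the values and the gradients agree at $y$.

If $y$ touches wall $i$, then $\|y\|\le\rho$ and wall $i$ attains the maximum in $V(x)$. Otherwise $\varphi$ and $\varphi^i$ would agree near $x$, and $x$ would be the minimizer for both.

Run the method on $f^i$ with the same random seed, and denote its first $N$ queries by $y^i_k$. They coincide with its queries on $f$ up to and including the first touch of wall $i$.

These queries are determined by the seed and the other walls. Given those data, $e_i$ is uniform on the unit sphere of a subspace of dimension $d-M$. By Chebyshev's inequality, for any $\delta>0$ and all large $d$, the event

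$$\mathcal Q=\{\,|w_i(y_k^i)|\le\delta\ \text{ for all } i \text{ and all } k<N\text{ with }\|y_k^i\|\le\rho\,\}$$

has probability at least $7/8$. Below, $\delta$ is chosen sufficiently small after all parameters other than $d$.

The inclusion $g\in\partial\varphi(x)$ reads

$$g=\nu x+\pi\Big(A\sum_i\alpha_i\Big(e_0-\frac{e_i}{a_i}\Big)-e_0\Big),\tag{11}$$

where $\pi\in[0,1]$, $\nu=3-2\pi$, $\alpha_i\ge0$ and $\sum\alpha_i\le1$. Its component along $e_i$ gives $(1+\lambda\nu)w_i(x)=w_i(y)+\lambda\pi A\alpha_i/a_i$. So on $\mathcal Q$, at the first touch of wall $i$,

$$w_i(x)=a_i(\theta-t_i),\qquad-\delta\le w_i(x)\le\delta+\frac{\lambda A\alpha_i}{a_i},\qquad|w_i(x)|\le\delta+\lambda|\langle g,e_i\rangle|.\tag{12}$$

**Every wall is touched.** Suppose that $\mathcal Q$ holds and $\tau<N$, and let $y=y_\tau$. Then $\|g\|\le\frac12$ and $\|y\|\le2$. Strong convexity gives

$$-\theta\le\varphi(x)\le\min\varphi+\tfrac18\le-\tfrac18 .$$

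Hence $w_i(x)\ge a_i(\theta-t_i)\ge a_i/40$ for all $i$.

If wall $i$ were untouched through time $\tau$, then $x$ would be the minimizer for $\varphi^i$, which is even in $w_i$. This would give $|w_i(x)|\le|w_i(y)|\le\delta$, a contradiction. So all walls are touched by time $\tau$.

### 5.2. Estimates for the height of the spikes

Let $a_1\ge\dots\ge a_M>0$ with $M\le N$. Take $R=\kappa+2$, $A=2\kappa+3$ and $\sigma=1/(320N)$. Let the $t_i$ be independent and uniform on $[0,\frac1{10}]$.

Call wall $i$ *good* if $t_i$ is at distance at least $\sigma$ from all other $t_j$ and from all $s(y^i_k)$, $k<N$. These numbers are independent of $t_i$, so a wall is bad with probability at most $40N\sigma=1/8$. By Markov's inequality, $\sum_{\rm good}a_i^2\ge\frac12$ with probability at least $3/4$.

For an $N$-query method, this event, $\mathcal Q$ and $\tau<N$ hold together with probability at least $1/8$. Assume that they do.

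If $r_1^*>\kappa$, then $a_1r_1^*\ge\kappa/N$, which is enough. Otherwise $\|g\|\le\kappa$ and $\pi=1$ at every query up to $\tau$. Moreover $V(x)=0$, since $V(x)>0$ would give $\sum\alpha_i=1$ in (11) and $\langle g,e_0\rangle=s(x)+A-1>\kappa$. Thus $\theta=s(x)$.

Let $B$ be the set of good walls first touched by $y=y_k$, and suppose that it is nonempty. By (12), for $i\in B$,

$$a_i(s(y)-t_i)=w_i(y)-\lambda\langle g,e_i\rangle+\lambda a_i\langle g,e_0\rangle .$$

The vector of these numbers has norm at most $2\lambda r_k+\delta\sqrt M$. Goodness gives

$$\sum_{i\in B}(s(y)-t_i)^{-2}\le2\sum_{l\ge1}(l\sigma)^{-2}\le4/\sigma^2.$$

By the Cauchy–Schwarz inequality, $\sum_{i\in B}a_i\le(2/\sigma)(2\lambda r_k+\delta\sqrt M)$. For small $\delta$ this yields

$$r_k\ge\frac\sigma{8\lambda}\sum_{i\in B}a_i .$$

Multiply by $a_{\min B}$ and sum over the queries. The indices $\min B$ are distinct, so the rearrangement inequality gives

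$$\sum_ja_jr_j^*\ge\frac\sigma{8\lambda}\sum_{\rm good}a_i^2\ge\frac{\kappa}{10240\,N}.$$

Averaging over the random function fixes one instance. Zero weights correspond to omitted walls.

**Theorem 2.** *There is an absolute $c>0$ with the following property. For every $N$-query method and all weights $a_1\ge\dots\ge a_N\ge0$ with $\sum a_j^2=1$, there is $f\in\mathcal F_{\mu,L}$, in sufficiently high dimension, on which*

$$\sum_ja_jr_j^*\ge c\,\kappa/N$$

*with probability at least $1/8$.*

In particular, every method that halves the gradient in $O(\sqrt\kappa)$ queries, ACGM included, has a spike of height $\Omega(\sqrt\kappa)$ on some function.

Theorems 1 and 2 match for every symmetric norm $\Psi$. Let a nonnegative nonincreasing vector $a$ attain $D_n$. A subgradient $v$ of $\Psi|_{\mathbb R^n}$ at $a$ satisfies $\langle v,a\rangle=D_n$ and $\|v\|\le D_n$, so $v=D_na$. Therefore $\Psi(r)\ge D_n\sum_{j\le n}a_jr_j^*$.

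Consider a method that always halves within $N$ queries, and put $W=\sup_f\mathbb E\Psi(r)\ge\Psi(\mathbf 1_1)$. Let $n\le N$ be the least integer with $\Psi(\mathbf 1_n)\ge4W$, or $n=N$ if there is none. Then $\Psi(\mathbf 1_n)\le5W$.

Since $\tau\ge n$ implies $\Psi(r)\ge\Psi(\mathbf 1_n)/2$, Markov's inequality shows that this is an $n$-query method. Theorem 2 gives $W\ge c\kappa D_n/(8n)$.

Conversely, for $n\ge n_*=\lceil25\sqrt\kappa\rceil$, Theorem 1 gives $\Psi(r)\le\Psi(\mathbf 1_n)+25\kappa D_n/n$. A smaller $n$ may be replaced by $n_*$ at a constant cost. Indeed, splitting a vector into blocks gives $D_{n_*}/n_*\le2D_n/n$, and $\Psi(\mathbf 1_{n_*})\le\sqrt{n_*}D_{n_*}=O(\kappa D_{n_*}/n_*)$. This proves the main result.

**Theorem 3.** *For every symmetric norm $\Psi$ and every integer $N\ge25\sqrt\kappa$,*

$$\inf\ \sup_{d,\ f\in\mathcal F_{\mu,L}}\mathbb E\,\Psi(r)\ \asymp\ \min_{1\le n\le N}\Big(\Psi(\mathbf 1_n)+\frac{\kappa D_n}n\Big).$$

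*The infimum is over all methods that always halve the gradient within $N$ queries. Algorithm 1 attains it up to an absolute factor.*

For $N\le\kappa^{2/3}$ the right side is of order $\kappa D_N/N$. The single choice $h=25\kappa/N$ is then optimal for all symmetric norms at once. For example, the minimax sum of the $m\le N$ largest residuals has order $\kappa\sqrt m/N$. At $N\asymp\sqrt\kappa$, the sum of all residuals has order $\kappa^{3/4}$ and the sum of their squares has order $\kappa$.

### 5.3. Estimate for the accumulated residual

Now take $M=2N$, $A=1$, $R=2$, $a_i=M^{-1/2}$ and $t_i=i/(10M)$. Assume $\mathcal Q$ and $\tau<N$.

Suppose that a query $y_k$ is the first to touch $n\ge1$ walls. By (12), their coordinates $w_i(x)$ are at least $-\delta$ and are separated by at least $\Delta=M^{-3/2}/10$. Number them $l=0,\dots,n-1$ in increasing order. For $\delta\le\Delta/4$ and $l\ge1$, the $l$-th is at least $\delta+l\Delta/2$.

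The two upper bounds in (12) now give

$$\frac{\Delta^2(n-1)^3}{12}\le\lambda^2r_k^2,\qquad\frac{\Delta(n-1)^2}4\le\lambda\sqrt M .$$

Hence $n\le1+11M\lambda^{2/3}\min\{r_k,\lambda^{-1/4}\}^{2/3}$. All $2N$ walls are touched within at most $N$ queries. Summing over these queries, and using $\kappa/2\le1/\lambda\le\kappa$, proves the following.

**Theorem 4.** *For every $N$ and every $N$-query method there is $f\in\mathcal F_{\mu,L}$, in sufficiently high dimension, on which*

$$\sum_{k\le\tau}\min\{r_k,\kappa^{1/4}\}^{2/3}\ge\frac{\kappa^{2/3}}{35}\quad\text{and}\quad\tau<N$$

*with probability at least $3/8$.*

Each term is at most $\kappa^{1/6}$. So Theorem 4 contains the classical bound $N\ge\sqrt\kappa/35$.

### 5.4. Estimates for the number of spikes

Fix $G\ge2$, and call a query a *spike* if $r_k>G$. Let $N(G,m)$ be the least $N$ for which some method halves the gradient within $N$ queries and with at most $m$ spikes, with probability at least $1/2$ on every function of the class.

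Theorem 1 with $h=\min\{\sqrt\kappa,(G-1)\sqrt{m+1}\}$ gives fewer than $m+1$ spikes. Thus $N(G,m)\le25\kappa/h$.

For the lower bound, let $m+1\le\sqrt\kappa/80$. Take independent uniform $t_i$ and

$$M=2(m+1),\quad a_i=M^{-1/2},\quad R=G+2,\quad\sigma=\frac1{320M},\quad A=\frac\sigma{2\lambda M}\ge1 .$$

If $A\sqrt M\le3G$, then $\kappa/(G\sqrt M)=O(M)=O(\sqrt\kappa)$, and the bound $N\ge\sqrt\kappa/35$ suffices. Assume therefore $A\sqrt M>3G$, and work on $\mathcal Q$.

One query cannot be the first to touch two walls whose positions differ by at least $\sigma$. By (12), that would imply $\sigma/\sqrt M\le2\delta+\lambda A\sqrt M=2\delta+\sigma/(2\sqrt M)$.

Suppose that wall $i$ is first touched by a query $y$ that is not a spike. Then $\pi=1$, $\|x-y\|\le\lambda G$ and $|w_i(x)|\le2\lambda G$.

Wall $i$ cannot be the only maximizer in $V(x)$, because $\alpha_i=1$ in (11) would give $A\sqrt M\le3G$. Hence $\theta=\theta^i(x)$, where the function $\theta^i=s-V^i$ is $\sqrt M$-Lipschitz. By (12),

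$$|t_i-\theta^i(y)|\le3\lambda G\sqrt M .$$

Now call wall $i$ bad if $t_i$ is within $\sigma$ of another position, or within $3\lambda G\sqrt M$ of some $\theta^i(y_k^i)$, $k<N$. This has probability at most $\frac1{16}+60N\lambda G\sqrt M$.

If $N\le1/(960\lambda G\sqrt M)$, then with probability at least $3/4$ at least $m+1$ walls are not bad. On $\mathcal Q\cap\{\tau<N\}$ their first touches are distinct spikes. The method therefore succeeds with probability at most $3/8$, a contradiction.

**Theorem 5.** *Let $G\ge2$. If $m+1\le\sqrt\kappa/80$, then*

$$N(G,m)\asymp\sqrt\kappa+\frac\kappa{G\sqrt{m+1}} .$$

*If $m\ge25\sqrt\kappa$, then $N(G,m)\asymp\sqrt\kappa$.*

For fixed $G$, multiplying the allowed number of spikes by a constant thus lowers the complexity from $\kappa^{3/4}$ to $\kappa^{1/2}$.

## 6. Adaptivity to the strong convexity constant

### 6.1. The schedule

Fix $q>0$ and consider the cost $\sum r_k^q$, with no limit on the number of queries. Run (3) indefinitely with

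$$h_k=(1+\eta k)^\gamma,\qquad\eta=\frac1{144Q},\qquad Q=\Big\lceil1+\frac2q\Big\rceil,\tag{13}$$

where $\gamma$ is given in the table. The last column is the exponent to be proved.

| Range of $q$ | $\gamma$ | $\beta(q)$ |
|---|---|---|
| $0<q<2/3$ | $1$ | $1/2+q/4$ |
| $2/3\le q\le2$ | $1/2$ | $2/3$ |
| $q>2$ | $1/q$ | $q/(q+1)$ |

The method uses $L$. It needs neither $\mu$ nor restarts.

### 6.2. Estimates

In this subsection constants may depend on $q$. From $f^*\ge\bar\ell_n(x^*)$ we get

$$F_n-f^*\le\frac{b_n}{2L}+\frac{\|p_n\|^2}\mu+\frac\mu4\|x_{n+1}-x^*\|^2 .$$

The last term is at most $(F_n-f^*)/2$, by (2) and $f(x_{n+1})\le F_n$. Hence $E_n\le(2h_n^2+4\kappa)\Phi_n$.

On the interval $[n,2n]$, inequality (9) applies with $H=h_n$. It shows that $\Phi$ is divided by at least $4$ in every $T_n=\lceil72h_n+32\kappa/h_n\rceil$ steps there.

Put $n_0=\lceil\kappa^{1/(1+\gamma)}\rceil$ and $n=2^in_0$. Since $\eta n^\gamma\le h_n\le1+\eta n$,

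$$T_n/n\le72\eta+(73+32/\eta)2^{-i}.$$

This is at most $1/Q$ for all $i$ beyond a constant. For those $i$ we have $\Phi_{2n}\le4^{-Q}\Phi_n$.

By (7) and Hölder's inequality,

$$\sum_{n<k\le2n}r_k^q\le C\Big(\frac{\Phi_n}{\Phi_0}\Big)^{q/2}\Big(n+n^{(1-q/2)_+}h_{2n}^q\Big).$$

The terms with $k\le n_0$ are bounded in the same way. When $n$ doubles, the last bracket grows by at most $2^{1+q}$. The factor before it eventually shrinks by $2^{Qq}\ge2^{2+q}$. Therefore

$$\sum_{k\ge0}r_k^q=O\big(n_0+n_0^{(1-q/2)_++\gamma q}\big)=O(\kappa^{\beta(q)}).$$

For the converse, let any method have $W=\sup_f\mathbb E\sum_{k\le\tau}r_k^q<\infty$. By Markov's inequality, it is an $N$-query method with $N=\lceil2^{q+1}W\rceil$.

* If $q<2/3$, then $r_k^q\ge\kappa^{q/4-1/6}\min\{r_k,\kappa^{1/4}\}^{2/3}$. Theorem 4 gives $W=\Omega(\kappa^{1/2+q/4})$.
* If $q\ge2/3$, then Theorem 4 gives $W=\Omega(\kappa^{2/3})$, because $r_k>1/2$ for $k<\tau$.
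* For every $q$, Theorem 2 with $a_1=1$ gives $W=\Omega((\kappa/W)^q)$, that is, $W=\Omega(\kappa^{q/(q+1)})$.

**Theorem 6.** *For every $q>0$, the minimax value of $\mathbb E\sum_{k\le\tau}r_k^q$ over all methods and all dimensions is $\Theta(\kappa^{\beta(q)})$, with constants depending only on $q$. The method (3), (13) attains this order without knowing $\mu$, even when the sum extends over its whole infinite run.*

For comparison, gradient descent with step $1/L$ has a sum of order $\kappa$ already on $f(x)=\mu x^2/2$.

## 7. Adaptivity to the Lipschitz constant

Call a method *$C$-adaptive*, $C\ge1$, if it receives only a number $L_0\in[\mu,L]$ and halves the gradient within $C\sqrt\kappa$ queries, for all $\mu\le L$ and all $f\in\mathcal F_{\mu,L}$. Put

$$\gamma_j=\frac1{2-2^{1-j}},\qquad\text{so that}\quad\gamma_1=1,\quad\gamma_2=\tfrac23,\quad\gamma_3=\tfrac47,\ \dots$$

### 7.1. The algorithm

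As in ALGM, a run is abandoned when a test on the estimate $\hat L$ fails. Here the new estimate also takes the size of the observed spike into account.

**Algorithm 2. Adaptive FGM-L.**

*Input:* $y_0$ and $L_0$. Set $\hat L=L_0$.

1. For $h=1,2,4,\dots$, run FGM-L$(\hat L,h,20h)$ from $y_0$.
2. After each query, stop if its residual is at most $1/2$. Otherwise, for $k\ge1$, check (5) with $\hat L$ in place of $L$.
3. If the check fails, replace $\hat L$ by $\max\{2\hat L,\ \|g_k-g_{k-1}\|/\|y_k-y_{k-1}\|\}$, with $0/0=0$, and begin step 1 anew.

*Output:* the last query.

### 7.2. Estimates

**Upper bound.** Put $\hat\kappa=\hat L/\mu$. A check can fail only if $\hat L<L$, so $1\le\hat\kappa\le2\kappa$ throughout.

The analysis of Algorithm 1 used smoothness only through (5). It therefore applies, with $\hat\kappa$ in place of $\kappa$, as long as the checks pass. By (10), a run with $h^2\ge\hat\kappa$ either succeeds or fails a check. Hence always $h\le2\sqrt{\hat\kappa}$.

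A run takes at most $23h$ queries, so each value of $\hat L$ costs at most $92\sqrt{\hat\kappa}$. These values at least double, and the total is at most $450\sqrt\kappa$.

By (7), a query that passes its check has residual at most $2h\le6\sqrt\kappa$. Consider a query with $r_k\ge S\ge12\sqrt\kappa$. It fails its check, while the earlier queries of that run passed. Thus

$$\|g_k-g_{k-1}\|\ge\frac S2\|g_0\|,\qquad\|y_k-y_{k-1}\|=\frac{\|g_{k-1}+(h_k-1)p_{k-1}\|}{\hat L}\le\frac{3h\|g_0\|}{\hat L}.$$

The new value of $\hat\kappa$ is therefore at least $(S/12)\sqrt{\hat\kappa}$. After $j$ such queries, $2\kappa\ge\hat\kappa\ge(S/12)^{1/\gamma_j}$. Hence $r_j^*\le24\kappa^{\gamma_j}$.

**Lower bound.** Fix $j$ and a deterministic $C$-adaptive method, with $\mu=L_0=1$, $y_0=0$ and $d>j+C\sqrt\kappa$. Put

$$C'=151j^3C,\qquad S=\kappa^{\gamma_j}/C',\qquad\kappa_0=1,\qquad\kappa_i=C'S\sqrt{\kappa_{i-1}},$$

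and assume $S\ge1$. The $\kappa_i$ increase, and $\kappa_j=\kappa$. Let $\sigma_i=1/(50jC\sqrt{\kappa_{i-1}})$.

Fix a unit vector $e_0$. We shall choose vectors $e_i$ that extend it to an orthonormal system, and positions $t_i\in[\frac{2i-1}{20j},\frac{2i}{20j}]$. With $U_i=s-t_i-\sqrt j\,w_i$ and $P_0=0$, define

$$P_i=\max_{0\le\alpha\le1}\Big\{(1-\alpha)P_{i-1}+\alpha U_i-\frac{\sigma_i\alpha^2}2\Big\},\qquad f_i=\tfrac12\|x\|^2-s+SP_i .$$

Each $P_i$ is convex and nonnegative. The maximizing $\alpha$ is $(U_i-P_{i-1})/\sigma_i$ clipped to $[0,1]$, and $\nabla P_i=(1-\alpha)\nabla P_{i-1}+\alpha\nabla U_i$.

Since $\|\nabla U_i-\nabla P_{i-1}\|^2\le3j$, the gradient of $P_i$ is Lipschitz with constant $\sum_{l\le i}3j/\sigma_l$. Consequently $f_i\in\mathcal F_{1,\kappa_i}$. As in Section 5.1, $\min f_i\le-\frac14$. Also $\nabla f_i(0)=-e_0$.

We prove by induction that the run on $f_i$ contains, before its halving time, queries $k_1<\dots<k_i$ with residual at least $S$, and that $w_i=0$ at all queries up to $k_i$.

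Run the method on $f_{i-1}$ until it halves the gradient. This takes at most $C\sqrt{\kappa_{i-1}}$ queries. Choose $e_i$ orthogonal to them and to the earlier vectors, and put $\theta_k=s(y_k)-P_{i-1}(y_k)$.

Choose $t_i$ in its interval at distance at least $\sigma_i$ from every $\theta_k$. This is possible because the excluded length is at most $1/(25j)$.

At the last query, (2) gives $-\theta_k\le f_{i-1}(y_k)\le-\frac18$. So there is a first index $k_i$ with $\theta_{k_i}>t_i$.

If $i>1$ and $k\le k_{i-1}$, then $w_{i-1}(y_k)=0$, and the choice $\alpha=1$ in $P_{i-1}$ gives $\theta_k\le t_{i-1}+\sigma_{i-1}/2<t_i$. Thus $k_i>k_{i-1}$.

Before $k_i$ we have $U_i<P_{i-1}$ at the queries, so $f_i$ and $f_{i-1}$ give the same answers. At $k_i$ we have $U_i-P_{i-1}\ge\sigma_i$. There $\alpha=1$ and $\langle\nabla f_i,e_i\rangle=-S\sqrt j$, which completes the induction.

**Theorem 7.** *Algorithm 2 is $450$-adaptive and satisfies $r_j^*\le24\kappa^{\gamma_j}$ for all $j$. Conversely, let a deterministic method be $C$-adaptive, and let $\kappa^{\gamma_j}\ge151j^3C$. Then on some function with condition number at most $\kappa$, with $L_0=\mu$,*

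$$r_j^*\ge\frac{\kappa^{\gamma_j}}{151j^3C}.$$

If $L_0=L$, no check fails and all residuals of Algorithm 2 are $O(\sqrt\kappa)$, although $\mu$ remains unknown. The additional height in Theorem 7 is therefore due to the Lipschitz constant alone.

## 8. Conclusion

The worst-case spikes of a fast method have two sources. Acceleration forces spikes of total Euclidean size of order $\kappa/N$ even when both constants are known. Nesterov's method with a suitable constant momentum and a landing phase is optimal for every symmetric norm of the residual curve (Theorems 1–3). For deterministic methods, adaptation to $L$ adds spikes of orders $\kappa,\kappa^{2/3},\kappa^{4/7},\dots$ (Theorem 7). So no redesign that keeps the optimal query count can eliminate outliers of the kind observed in [1].

When the accumulated residual is what matters, neither gradient descent nor a fastest method is optimal. The optimal sum of residuals, or of their squares, is $\Theta(\kappa^{2/3})$. It is attained by a momentum $1-\Theta(k^{-1/2})$ that does not depend on $\mu$ (Theorem 6).

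The lower bounds require high dimension, and the constants have not been optimized. The corresponding problems in fixed dimension, and the randomized version of Theorem 7, are not treated here.

## References

1. N. V. Pletnev. Fast adaptive by constants of strong-convexity and Lipschitz for gradient first order methods. arXiv:2009.03971, 2020 (in Russian).
2. Yu. Nesterov. *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.
3. D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188, 2021.
4. J. Diakonikolas, P. Wang. Potential function-based framework for minimizing gradients in convex and min-max optimization. *SIAM J. Optim.* 32, 2022.
5. J. Lee, C. Park, E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.
6. K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Math. Program.* 27, 1983.
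7. G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
8. L. Jiang, K. Tang, Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
9. H. Mohammadi, S. Samuelson, M. R. Jovanović. Transient growth of accelerated optimization algorithms. arXiv:2103.08017, 2021.
10. B. Shi, S. S. Du, M. I. Jordan, W. J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. *Math. Program.* 195, 2022.
11. H. Attouch, A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* 28, 2018.
12. P. Vernimmen, F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710, 2026.
13. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
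14. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
15. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
16. V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. *Ann. Statist.* 44, 2016.
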